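\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\def\R{\mathbb{R}}
\def\A{\tilde{A}}

\begin{document}

\title{A Convexity Based Proof of the Error Bound for Discretized Equivariant Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Sampling a rotation equivariant convolution on a square grid makes its equivariance approximate. Xie, Zhao, Xu and Meng bounded the error by $\frac C2(p+1)^2h^2$ for an input layer, and by $t$ times this quantity for an intermediate or output layer. Here $p$ is the filter size, $h$ is the mesh size and $t$ is the order of the transformation group. Inputs and filters are sampled from $C^2$ functions whose values, gradients and Hessians obey bounds that determine $C$, and the filters vanish outside the disc of radius $(p+1)h/2$. Rotated samples and samples beyond the image frame are taken from the underlying functions. We give a short, self-contained proof of this theorem with the same assumptions and constant. The error is folded onto a single pixel, where it becomes a function with mean zero and four equal corner values. The bound then follows because a convex function on a square is largest at a corner. The three layers are treated together, and neither continuous convolution layers nor remainder estimates are needed.
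\end{abstract}
\begin{IEEEkeywords}
Equivariant convolution, filter parametrization, equivariance error, convexity.
\end{IEEEkeywords}}

\maketitle

\section{Introduction}

\IEEEPARstart{L}{ocal} patterns in images recur at many positions and orientations. A convolutional neural network (CNN) exploits the first kind of repetition by sharing its filters across positions. An equivariant CNN also shares them across orientations, so that rotating the input transforms the output in a prescribed way.

Early constructions used the symmetries of the pixel grid itself \cite{cohen}. Filter parametrization gives access to other angles, since a filter defined on the whole plane can be rotated first and sampled afterwards \cite{weiler,shen,xie}. A general rotation does not preserve the grid, however, and sampling then introduces an equivariance error. The main theorem of Xie et al. \cite[Theorem 1]{xie} bounds this error for the three layers of their F-Conv method. It assumes smooth inputs and filters, bounded together with their first two derivatives, and filters supported in a disc matched to the filter size.

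The usual route to such a bound passes through the continuous domain. One proves that the continuous layers are exactly equivariant, and then estimates how far each discrete layer is from its continuous counterpart. This note gives a more direct argument. Its contributions are the following.

1) We compare the grid sums of a function and of its rotated copy by one application of convexity on one pixel (Lemma~\ref{lem}). The function is assumed to be $C^2$, with bounded Hessian and support in the filter disc.

2) We write the error of every layer as such a difference of grid sums. This proves the theorem of \cite{xie} with its original constant, for every filter size and every finite group of rotations and reflections (Theorem~\ref{thm}). Rotated and out-of-frame samples are evaluated from the underlying functions.

3) We record two supplements. One more line lowers the constant from $C/2$ to $C/3$, and an example shows that the bound fails at the image border if out-of-frame samples are replaced by zeros.

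Section 2 discusses earlier work and lists the elementary facts we use. Section 3 proves the lemma, and Section 4 deduces the theorem. Section 5 compares the proof with the usual route, and Section 6 concludes.

\section{Related Work and Prior Knowledge}

\subsection{Error Analysis of Equivariant CNNs}

Shen et al. \cite[Theorem 2]{shen} obtained an $O(h^2)$ equivariance error for convolutions built from differential operators. Xie et al. \cite{xie} then gave an explicit bound for sampled smooth filters. The layers, the theorem and the constant $C$ below are taken from their paper. Fu et al. \cite{fu} extended the analysis to multilayer networks and arbitrary angles, and Tan et al. \cite{tan1} to learnable transformation groups. In a related study of restoration operators, Tan et al. \cite{tan2} compare discrete and continuous convolutions by applying a quadrature lemma (their Lemma 3.4) to the product of filter and image. The same constant $C$ bounds the second derivatives of that product.

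Both of our tools come from numerical integration. Summing the lattice translates of a function is the periodization behind Poisson summation and the analysis of lattice rules; see, e.g., \cite{ullrich}. Adding a quadratic to make a function convex is a standard way to derive cubature bounds from inequalities of Hermite--Hadamard type; see Guessab and Schmeisser \cite{guessab} and W\k{a}sowicz \cite{wasowicz}. We claim neither device as new. Our observation is that, applied to the equivariance error itself, they prove the theorem in one step.

\subsection{Prior Knowledge about Hessians and Convexity}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A bound on the Frobenius norm implies the same bound on the spectral norm, so that reading of the assumptions is also covered. Two facts will be used.

\begin{itemize}
\item Composing a function with an isometry of $\R^2$ preserves its integral, and preserves uniform bounds on its value, gradient and Hessian.
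\item A $C^2$ function with positive semidefinite Hessian is convex. On a square it is therefore at most its largest corner value, since every point is a convex combination of the corners.
\end{itemize}

\section{Folding Framework}

Fix a mesh size $h>0$ and a filter size $p\in\mathbb N_+$, and put $\rho=(p+1)h/2$. The centered $m\times m$ grid is
\[
X_m=\left\{\left(i-\tfrac{m+1}{2},\,j-\tfrac{m+1}{2}\right)h:\ 1\le i,j\le m\right\}.
\]
The idea is to cut $[-\rho,\rho]^2$ into $(p+1)^2$ pixels, stack them, and add up the values of the error over the stack.

\begin{Lem}\label{lem}
Let $g\in C^2(\R^2)$ satisfy $\|\nabla^2g\|\le M$ everywhere and $g(x)=0$ for $\|x\|\ge\rho$. Then for every $U\in O(2)$,
\begin{equation}\label{eq:lem}
\Big|\sum_{x\in X_p}\big(g(Ux)-g(x)\big)\Big|\le\frac M2(p+1)^2h^2.
\end{equation}
\end{Lem}

\begin{proof}
The function $f(x)=g(Ux)-g(x)$ has integral zero, vanishes for $\|x\|\ge\rho$, and satisfies $\|\nabla^2f\|\le2M$. Let $\varepsilon=\sum_{x\in X_p}f(x)$, and fold $f$ onto the pixel $Q=[-h/2,h/2]^2$:
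\[
D(z)=\sum_{x\in X_{p+1}}f(x+z).
\]

\textbf{Mean.} The squares $x+Q$ with $x\in X_{p+1}$ tile $[-\rho,\rho]^2$. Hence $\int_QD=\int_{\R^2}f=0$.

\textbf{Corners.} If $c$ is a corner of $Q$, then $X_{p+1}+c$ consists of $X_p$ and one more row and column. These lie on the boundary of $[-\rho,\rho]^2$, where $f=0$. Hence $D(c)=\varepsilon$.

\textbf{Convexity.} Since $\|\nabla^2D\|\le2M(p+1)^2$, both functions $\pm D(z)+M(p+1)^2\|z\|^2$ are convex. Every corner has $\|c\|^2=h^2/2$, so for all $z\in Q$,
\begin{equation}\label{eq:convex}
\pm D(z)+M(p+1)^2\|z\|^2\le\pm\varepsilon+\frac M2(p+1)^2h^2.
\end{equation}
The left side has nonnegative mean over $Q$. The right side is therefore nonnegative for both signs, which is (\ref{eq:lem}).
\end{proof}

\section{Equivariance Error Analysis}

\subsection{Notations and Concepts}

We adopt the setting of \cite{xie}. Let $S$ be a subgroup of $O(2)$ with $t$ elements. An image $I$ consists of the samples on $X_n$ of an underlying function $r:\R^2\to\R$. A feature map $F=(F^A)_{A\in S}$ consists of the samples on $X_n\times S$ of a function $e:\R^2\times S\to\R$. An element $\A\in S$ acts by
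\begin{equation}\label{eq:action}
\begin{split}
\pi^R_{\A}[r](x)&=r(\A^{-1}x),\\
\pi^E_{\A}[e](x,A)&=e(\A^{-1}x,\A^{-1}A).
\end{split}
\end{equation}
The discrete actions $\tilde\pi^R_{\A}$ and $\tilde\pi^E_{\A}$ apply (\ref{eq:action}) to the underlying function of an array and sample the result.

\subsection{Equivariant Convolutions on the Grid}

The filters $\tilde\Psi^B$, $\tilde\Phi^{B,A}$ and $\tilde\Upsilon^A$, for $A,B\in S$, are the samples on $X_p$ of $\varphi_{in}(B^{-1}x)$, $\varphi_A(B^{-1}x)$ and $\varphi_{out}(A^{-1}x)$. Let $*$ denote discrete 2D convolution. At position $y$ and in channel $B$, each layer outputs
\begin{equation}\label{eq:layer}
\sum_{x\in X_p}K(x,y,B),
\end{equation}
where the summand $K$ is as follows.

\textbf{Input layer.} For $(\tilde\Psi\star I)^B=\tilde\Psi^B*I$,
\[
K(x,y,B)=\varphi_{in}(B^{-1}x)\,r(y-x).
\]

\textbf{Intermediate layers.} For $(\tilde\Phi\star F)^B=\sum_{A}\tilde\Phi^{B,A}*F^{BA}$,
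\[
K(x,y,B)=\sum_{A\in S}\varphi_A(B^{-1}x)\,e(y-x,BA).
\]

\textbf{Output layer.} For $\tilde\Upsilon\star F=\sum_A\tilde\Upsilon^A*F^A$,
\[
K(x,y,B)=\sum_{A\in S}\varphi_{out}(A^{-1}x)\,e(y-x,A).
\]
This last output is an image, and $B$ is a dummy variable.

Formula (\ref{eq:layer}) makes explicit two conventions that the statement in \cite{xie} leaves implicit. First, it is defined for every $y\in\R^2$, and serves as the underlying function when an output is transformed. Second, samples beyond the image frame are taken from $r$ or $e$. Remark~\ref{rem:pad} shows that zero padding cannot be used in their place.

\begin{Thm}[Xie et al. \cite{xie}]\label{thm}
Suppose that each function $u$ among $r$ and $e(\cdot,A)$, and each function $\varphi$ among $\varphi_{in}$, $\varphi_A$ and $\varphi_{out}$, where $A\in S$, is $C^2$ on $\R^2$ and satisfies
\begin{equation}\label{eq:cond}
\begin{gathered}
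|u|\le F_1,\quad\|\nabla u\|\le G_1,\quad\|\nabla^2u\|\le H_1,\\
|\varphi|\le F_2,\quad\|\nabla\varphi\|\le G_2,\quad\|\nabla^2\varphi\|\le H_2,\\
\varphi(x)=0\quad\text{for }\|x\|\ge(p+1)h/2.
\end{gathered}
\end{equation}
Put $C=F_1H_2+F_2H_1+2G_1G_2$. Then for every $\A\in S$, the layers given by (\ref{eq:layer}) satisfy
\begin{align*}
\big\|\tilde\Psi\star\tilde\pi^R_{\A}(I)-\tilde\pi^E_{\A}(\tilde\Psi\star I)\big\|_\infty&\le\tfrac C2(p+1)^2h^2,\\
\big\|\tilde\Phi\star\tilde\pi^E_{\A}(F)-\tilde\pi^E_{\A}(\tilde\Phi\star F)\big\|_\infty&\le\tfrac C2(p+1)^2h^2t,\\
\big\|\tilde\Upsilon\star\tilde\pi^E_{\A}(F)-\tilde\pi^R_{\A}(\tilde\Upsilon\star F)\big\|_\infty&\le\tfrac C2(p+1)^2h^2t,
\end{align*}
where $\|\cdot\|_\infty$ is the largest absolute value of an entry.
\end{Thm}

\begin{proof}
Let $U=\A^{-1}$, and fix $y\in\R^2$ and $B\in S$. For the three layers, $K(Ux,Uy,UB)$ equals, respectively,
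\begin{gather*}
\varphi_{in}(B^{-1}x)\,r(U(y-x)),\\
\sum_{A\in S}\varphi_A(B^{-1}x)\,e(U(y-x),UBA),\\
\sum_{A\in S}\varphi_{out}(A^{-1}x)\,e(U(y-x),UA),
\end{gather*}
where the last sum has been reindexed by $A\mapsto UA$. By (\ref{eq:action}), these are the summands for the transformed input. The summand for the transformed output is $K(x,Uy,UB)$. In every case the error at $(y,B)$ is therefore
\[
\sum_{x\in X_p}\big(g(Ux)-g(x)\big),\qquad g(x)=K(x,Uy,UB).
\]

The function $g$ is a single product $ab$ for the input layer, and a sum of $t$ such products otherwise. Here $a$ is a filter $\varphi$ composed with an orthogonal map, and $b$ is an input $u$ composed with an isometry. Thus $g(x)=0$ for $\|x\|\ge\rho$, and by (\ref{eq:cond}) the matrix
\[
\nabla^2(ab)=b\,\nabla^2a+a\,\nabla^2b+\nabla a\,\nabla b^T+\nabla b\,\nabla a^T
\]
has norm at most $C$. Apply Lemma~\ref{lem} with $M=C$ for the input layer and $M=tC$ for the other two.
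\end{proof}

The proof bounds the error at every $y\in\R^2$. In particular it covers even $p$, where the output grid is offset from the input grid by half a pixel.

\subsection{Details on the Constant and the Image Border}

The next two remarks are not needed for Theorem~\ref{thm}.

\begin{Rem}
Under the assumptions of Theorem~\ref{thm}, all three bounds hold with $C/3$ in place of $C/2$.
\end{Rem}

\begin{proof}
The mean of $\|z\|^2$ over $Q$ is $h^2/6$. Averaging (\ref{eq:convex}) thus gives $|\varepsilon|\le(\frac12-\frac16)M(p+1)^2h^2$.
\end{proof}

\begin{Rem}\label{rem:pad}
With zero padding, the first bound of Theorem~\ref{thm} can fail at a border pixel, however the output is interpolated between pixels.
\end{Rem}

\begin{proof}
Let $S$ be generated by the reflection $\A=\frac15\left(\begin{smallmatrix}3&4\\4&-3\end{smallmatrix}\right)$. Take $p=2m+1$, $n=10m+1$ and $h=1/(m+1)$, so that $\rho=1$. Let $r\equiv1$, and fix a smooth radial $\varphi_{in}\ge0$ supported in the unit disc, with $\varphi_{in}(0)>0$. The bound equals $2C$ for every $m$.

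The point $y=(5m,0)h$ is a border pixel. Its image $\A^{-1}y=(3m,4m)h$ is also a pixel, and the filter window centered there lies inside the frame. With zero padding, the absolute error at $y$ is thus the sum of $\varphi_{in}(x)$ over those $x\in X_p$ with $x_1<0$. This tends to infinity with $m$.
\end{proof}

\section{Comparison with the Quadrature Route}

The quadrature route has three stages.\footnote{The proof in \cite{xie} is in supplementary material that we did not have at hand. Our account rests on the main texts of \cite{xie,tan1}, the use of quadrature in \cite{tan2}, and our recollection of the argument. It compares methods, and is not a line-by-line comparison.} We indicate what becomes of each.

\textbf{Continuous equivariance.} That route defines three integral operators and proves their exact equivariance \cite[Remark 2]{xie}. We define no such operators. What remains is a substitution in the summand $K$ and the identity $\int g(Ux)\,dx=\int g(x)\,dx$.

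\textbf{Quadrature error.} It next compares a grid sum with an integral. This takes a Taylor or interpolation remainder on each cell, followed by a summation over cells. If the cells are centered at the $p^2$ filter points, one must also account for the part of the support that they leave uncovered. Quoting the error formula of the trapezoidal rule would move this work into the citation. In our proof the whole stage is replaced by (\ref{eq:convex}), which uses only the two facts of Section 2.2.

\textbf{Recombination.} Finally, it applies the quadrature estimate on both sides of the continuous identity and adds the two errors, for each layer. We fold the difference itself, so a single estimate suffices.

The factors of the bound can also be read off directly: $C$ comes from the product rule, $t$ counts the products, $(p+1)^2$ counts the stacked pixels, and $h^2/2$ is the squared distance from the center of a pixel to its corners.

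\section{Conclusion}

We have reproved the single-layer error bounds of Xie et al. under their smoothness and support assumptions. Once the error is folded onto one pixel, rotation invariance of area fixes its mean, the support condition fixes its corner values, and convexity relates the two. We have not determined the best possible constant. It would also be interesting to see whether folding shortens the analyses of multilayer networks \cite{fu} and learnable transformation groups \cite{tan1}.

\end{document}
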